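# On the Global Risk of Local Likelihood Density Estimators

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The local likelihood density estimator with the normal kernel and a log-polynomial model of degree $k$ on $\mathbb R^d$ is compared with the ordinary kernel estimator. If $k=2$, or if $d=1$ and $k$ is even, its $L_1$ risk is at most a constant multiple of that of the kernel estimator for every density, sample size and bandwidth. No such bound holds for $k=1$. For even $k\ge4$ and $d\ge2$, no deterministic bandwidth sequence makes the estimator $L_1$ consistent for all densities. This covers every positive degree, since an odd $k\ge3$ gives the same estimator as $k-1$.

Keywords: local likelihood ; kernel estimator ; $L_1$ risk ; heat equation ; Gauss quadrature

## 1. INTRODUCTION

The local likelihood methods of Copas (1995), Hjort and Jones (1996) and Loader (1996) estimate a density at $x$ from a parametric model fitted to the observations near $x$. They are meant to improve on the kernel estimator when the model is nearly right, and to lose little when it is wrong. This paper concerns the second aim.

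Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Let $\varphi$ be the standard normal density, put $K_h(u)=h^{-d}\varphi(u/h)$, and let $\tilde f_h(x)=n^{-1}\sum_i K_h(X_i-x)$ be the kernel estimator. We use Loader's model $f(t;\theta)=e^{\theta(t)}$, where $\theta$ ranges over the space $\mathcal P_k$ of polynomials of degree at most $k$. The criterion of Hjort, Jones and Loader is

$$\frac1n\sum_{i=1}^nK_h(X_i-x)\theta(X_i)-\int K_h(t-x)e^{\theta(t)}\,dt. \tag{1.1}$$

Put $w_h=K_h/K_h(0)$, $\bar w=n^{-1}\sum_i w_h(X_i-x)$ and $W(\theta)=\int w_h(t-x)e^{\theta(t)}dt$. Copas' criterion is

$$\frac1n\sum_{i=1}^nw_h(X_i-x)\theta(X_i)+(1-\bar w)\log\{1-W(\theta)\}. \tag{1.2}$$

Unless every $X_i$ equals $x$, maximizing either criterion over the constant term of $\theta$ gives $W(\theta)=\bar w$ and leaves the same problem for the other coefficients. So the two criteria define one estimator, $\hat f_h(x)=\exp\hat\theta_x(x)$.

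For example, when $k=2$,

$$\hat f_h(x)=\bar w\,|2\pi\Sigma|^{-1/2}\exp\{-(x-m)^t\Sigma^{-1}(x-m)/2\}, \tag{1.3}$$

where $m=m(x)$ and $\Sigma=\Sigma(x)$ are the mean and covariance matrix of the data weighted by $K_h(X_i-x)$; see Hjort and Jones (1996) and Gao, Oh and Viswanath (2016). Near an isolated observation $\Sigma$ is almost singular, and $\hat f_h/\tilde f_h$ can be arbitrarily large. It is therefore not evident even that $\int\hat f_h$ is bounded.

Kim, Park and Kim (2001) showed that, for regular univariate models with up to four parameters, the two criteria give the same small $h$ bias and variance at a fixed point. They also suggested dividing the estimator by its integral. Park, Kim and Jones (2002) extended the expansions to a wider class of criteria, to global errors and, in outline, to several variables. Eguchi and Copas (1998) treated large $h$, and Strähl, Ziegel and Dümbgen (2020) gave multivariate pointwise theory for $k=2$.

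The work closest to ours is Hall and Tao (2002), who compared asymptotic integrated squared biases for smooth densities. They found that the log-linear fit is worse than the kernel estimator, and that the log-quadratic fit can be worse than a higher order kernel estimator by any factor.

These results are asymptotic and impose regularity on $f$, whereas the kernel estimator has an $L_1$ theory valid for all densities (Devroye, 1983). We ask whether a user of local likelihood is protected, for every $f$, $n$ and $h$, against doing much worse than with $\tilde f_h$. We answer this for the normal kernel in every degree and dimension. On the line the protection holds for all $k\ge2$. In two or more dimensions the log-quadratic fit is the only one of positive degree that has it.

## 2. GLOBAL PROPERTIES

We set $\hat f_h(x)=0$ when (1.1) has no maximizer. If $\theta$ has odd degree at least three, the integral in (1.1) is infinite. Hence only $k=1$ and even $k$ need be considered. The positive results hold under either of the following conditions:

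(A.1) $k=2$ and $d\ge1$;

(A.2) $k\ge2$ is even and $d=1$.

The first result is a deterministic inequality. It therefore applies also to dependent data and to data-driven bandwidths.

**Theorem 1.** *Under (A.1) or (A.2) there is a constant $C$, depending only on $d$ and $k$, such that for all $n$, all $X_1,\dots,X_n\in\mathbb R^d$ and all $h>0$,*

$$\|\hat f_h-\tilde f_h\|_1\le C\,\|\tilde f_{h/2}-\tilde f_h\|_1 .$$

For a random sample, the smaller bandwidth can be removed from the bound.

**Theorem 2.** *Under (A.1) or (A.2) there is a constant $C$, depending only on $d$ and $k$, such that for every density $f$, every $n$ and every $h>0$,*

$$\mathrm E\|\hat f_h-f\|_1\le C\,\mathrm E\|\tilde f_h-f\|_1 . \tag{2.1}$$

*If $k=2$ and $n>d$, and $\hat f_\infty$ is the normal density fitted by ordinary maximum likelihood, then*

$$\inf_h\mathrm E\|\hat f_h-f\|_1\le\min\Big\{\mathrm E\|\hat f_\infty-f\|_1,\ C\inf_h\mathrm E\|\tilde f_h-f\|_1\Big\}. \tag{2.2}$$

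Thus every upper bound for the $L_1$ risk of $\tilde f_h$ carries over to $\hat f_h$, up to a constant. No condition on the smoothness, zeros or tails of $f$ is added.

**Remark 1.** Under (A.1) or (A.2), Theorem 1 gives $\int\hat f_h\le1+2C$ for every sample. Dividing a nonnegative estimator by its integral, when this is positive, at most doubles its $L_1$ error. So (2.1) also holds for the rescaled estimator suggested by Kim, Park and Kim (2001).

Devroye (1983) proved that $\|\tilde f_h-f\|_1\to0$ almost surely, for every $f$, when $h\to0$ and $nh^d\to\infty$. By Theorem 1 the same holds for $\hat f_h$ under (A.1) or (A.2).

The next two results show that (2.1) fails in all remaining cases.

**Theorem 3.** *Let $k=1$ and $f(t)=\prod_{i=1}^d(1-|t_i|)_+$. Then*

$$\lim_{h\to0}\ \liminf_{n\to\infty}\ \frac{\mathrm E\|\hat f_h-f\|_1}{\mathrm E\|\tilde f_h-f\|_1}=\infty .$$

**Theorem 4.** *Let $k\ge4$ be even and $d\ge2$. For every deterministic sequence of bandwidths $h_n$ there is an infinitely differentiable density $f$ such that*

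$$\limsup_{n\to\infty}\int\hat f_{h_n}=\infty\quad\text{almost surely.}$$

*If $nh_n^d\to\infty$, then $f$ can be taken bounded. If also $h_n\to0$, the rescaled estimator is inconsistent as well: almost surely $\limsup_n\|\hat f_{h_n}/\!\int\hat f_{h_n}-f\|_1\ge1$.*

Here the rescaled estimator is read as zero if the integral is zero or infinite.

**Remark 2.** The failure in Theorem 4 is caused by data lying near two perpendicular segments. The fit then replaces the data on one segment by $k/2$ sharp peaks, located at the nodes of a Gauss quadrature. These nodes move with $x$. One of them can be made to follow $x$, so that the same mass is counted many times in $\int\hat f_h$. Expansions at a fixed point of positive smooth density do not detect this.

**Remark 3.** By a linear change of variables, Theorem 1 and (2.1) hold with the same constants for any bandwidth matrix. The constants are not evaluated here. Other kernels, and models without a free multiplicative constant, are not covered.

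## 3. PROOFS

By dilation we may take $h=1$. The letters $C$ and $c$ denote positive constants depending only on $d$ and $k$, unless stated otherwise. For a polynomial $P$, let $\|P\|$ be its largest absolute coefficient.

Let $k\ge2$ be even and let $\mu$ be a nonzero finite measure. Write

$$\nu_x(dt)=\varphi(t-x)\mu(dt),\qquad g(x)=\nu_x(\mathbb R^d).$$

After the substitution $P=\theta+\log\varphi(\cdot-x)$, criterion (1.1), with $\mu$ in place of the empirical measure, becomes up to a constant

$$\mathcal L_x(P)=\int P\,d\nu_x-\int e^{P},\qquad P\in\mathcal P_k .$$

Let $P_x$ be its maximizer, and put $q_x=e^{P_x}$ and $T\mu(x)=q_x(x)/\varphi(0)$. Set $T\mu(x)=0$ if there is no maximizer. Then $\hat f_1$ is $T$ applied to the empirical measure, and $T(a\mu)=aT\mu$ for $a>0$.

The fit need not match the moments of order $k$ (cf. Junk, 1998), so we work with inequalities.

**Lemma 1.** *(a) If $\mu$ is carried by the zero set of a nonzero nonnegative $R\in\mathcal P_k$, then $T\mu\equiv0$. Otherwise $P_x$ exists, is unique, and depends continuously on the moments of $\nu_x$ of order at most $k$.*

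*(b) If $P_x$ exists, then*

$$\int r\,d\nu_x\le\int rq_x\quad\text{for all }r\in\mathcal P_k\text{ with }\int e^{P_x+r}<\infty, \tag{3.1}$$

$$\int Rq_x\le\int R\,d\nu_x\ \ (0\le R\in\mathcal P_k),\qquad\int rq_x=\int r\,d\nu_x\ \ (r\in\mathcal P_{k-1}), \tag{3.2}$$

$$\int P_x\,d\nu_x\ge-\int|t|^2d\nu_x-\pi^{d/2}. \tag{3.3}$$

*Proof.* (a) In the first case, subtracting $R$ strictly increases any finite value of $\mathcal L_x$.

In the second case, note that $\mathcal L_x$ is upper semicontinuous by Fatou's lemma, and strictly concave where finite. An unbounded superlevel set would contain a ray $P+\lambda r$, $\lambda\ge0$, with $r\ne0$. Then $r\le0$, since otherwise $\int e^{P+\lambda r}$ grows exponentially. Hence $\int r\,d\nu_x<0$ and $\mathcal L_x\to-\infty$ along the ray, a contradiction. So a unique maximizer exists.

On any small sphere about $P_x$, the supremum of $\mathcal L_x$ is less than $\mathcal L_x(P_x)$. This persists under a small change of the moments, and concavity keeps the new maximizer inside the sphere.

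(b) Let $\lambda\downarrow0$ in $\{\mathcal L_x(P_x+\lambda r)-\mathcal L_x(P_x)\}/\lambda\le0$. Monotone convergence gives (3.1), and $r=-R$ gives the first part of (3.2).

Thus $D(r)=\int r\,d\nu_x-\int rq_x$ is finite on $\mathcal P_k$, and $D(P)\le D(P_x)$ whenever $e^P$ is integrable. Taking $P=-|t|^k+\lambda r$ for all real $\lambda$ gives $D(r)=0$ for $r\in\mathcal P_{k-1}$. Taking $P=-\lambda|t|^k$ with $\lambda\downarrow0$ gives $D(P_x)\ge0$. Now (3.3) follows from $q\log q\ge-|t|^2q-e^{-|t|^2}$. $\square$

The next lemma bounds the mass in the peaks of $T\mu$. Put $\omega(z)=(1+|z|^2)^{-(d+3)/2}$.

**Lemma 2.** *Under (A.1) or (A.2), $\int_{|x-x_0|\le1}T\mu(x)\,dx\le C(\omega*\mu)(x_0)$ for all $x_0$.*

We may assume that $x_0=0$, that $\int\omega\,d\mu=1$, and that $P_x$ exists for all $x$.

*Proof under (A.1).* We add $\tau I$ to the fitted covariance matrix and control the integral as $\tau\downarrow0$.

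Let $\mathrm E_x$ denote expectation under $\nu_x/g(x)$. Let $m$ and $\Sigma$ be the mean and covariance matrix of this law, and let $Z$ be the centred variable. Then

$$\partial_i\log g=(m-x)_i,\qquad\partial_im=\Sigma e_i,\qquad\partial_i\Sigma=\mathrm E_x(ZZ^tZ_i).$$

For $0\le\tau\le1$ put

$$S=\Sigma+\tau I,\qquad y=S^{-1/2}(t-m),\qquad p=p_\tau(x,t)=g\,|S|^{-1/2}e^{-|y|^2/2}.$$

Then $p_0(x,x)=T\mu(x)$ and $\partial_\tau p=\frac12\Delta_tp$. For $\tau>0$ define

$$l=2d+4,\qquad G(x)=\int(1+|t-x|)^{l+2}\,\nu_x(dt),\qquad L=\{G/(\tau g)\}^{1/l}\ge1 .$$

We have $\int\omega G\le C$. Both $|m-x|$ and the operator norm of $\Sigma^{1/2}$ are at most $L$.

Let $A_i=S^{-1/2}(\partial_i\Sigma)S^{-1/2}$. For a unit vector $v$, the variable $\xi=v^tS^{-1/2}Z$ satisfies $\mathrm E_x\xi^2\le1$ and $\xi^2\le|Z|^2/\tau$. Hölder's inequality gives

$$|v^tA_iv|\le\mathrm E_x(\xi^2|Z|)\le\{\mathrm E_x(\xi^2|Z|^l)\}^{1/l}\le CL .$$

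Direct differentiation gives

$$\partial_{x_i}\log p=(m-x)_i-\tfrac12\operatorname{tr}A_i+y^tS^{-1/2}\Sigma e_i+\tfrac12y^tA_iy,$$

$$\nabla_t\log p=-S^{-1/2}y,\qquad\partial_{x_i}\nabla_t\log p=S^{-1/2}A_iy+S^{-1}\Sigma e_i .$$

Also $(1+|y|)^3\le Ce^{|y|^2/(2l)}\le C(g\tau^{-d/2}/p)^{1/l}$. Hence

$$|\nabla_tp|+|\nabla_x\!\cdot\!\nabla_tp|\le C\tau^{-1/2}L(1+|y|)^3p\le C\tau^{-3/4}G^{1/l}p^{1-1/l}\le C\tau^{-3/4}(G+p). \tag{3.4}$$

Let $F(\tau)=\int\omega(x)p_\tau(x,x)\,dx$. The field $x\mapsto(\nabla_tp)(x,x)$ has divergence $(\Delta_tp+\nabla_x\!\cdot\!\nabla_tp)(x,x)$. For $\tau$ bounded away from zero, all these terms are bounded by a multiple of $G$. We may therefore differentiate under the integral and integrate by parts:

$$F'(\tau)=-\frac12\int\big\{\nabla\omega(x)\cdot(\nabla_tp)(x,x)+\omega(x)(\nabla_x\!\cdot\!\nabla_tp)(x,x)\big\}\,dx .$$

Since $|\nabla\omega|\le C\omega$, (3.4) yields $|F'(\tau)|\le C\tau^{-3/4}\{1+F(\tau)\}$. Now $F(1)\le\int\omega g\le C$, and $\tau^{-3/4}$ is integrable. By Gronwall's inequality, $F\le C$ on $(0,1]$. Fatou's lemma gives $\int\omega\,T\mu\le C$. $\square$

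*Proof under (A.2).* We use Markov's inequality: on an interval of length $\ell$, every $P\in\mathcal P_k$ satisfies $\sup|P'|\le2k^2\ell^{-1}\sup|P|$.

Put $\bar\nu(dt)=e^{2|t|}\varphi(t)\mu(dt)$. Each exponential moment of $\bar\nu$ is bounded by a constant. For $x,x'\in[-1,1]$,

$$\nu_x\le\bar\nu\le Ce^{3|t|}\nu_x,\qquad|\nu_x-\nu_{x'}|\le|x-x'|\,\bar\nu .$$

Let $\rho=\sum_{j=0}^{k/2}\pi_j^2$, where the $\pi_j$ are the orthonormal polynomials of $\bar\nu$. Then $\rho\ge\pi_0^2\ge c$. By (3.2), $\int\rho q_x\le k/2+1$. A nonnegative polynomial on the line is a sum of two squares, so the Cauchy–Schwarz inequality gives

$$R\le\rho\int R\,d\bar\nu\qquad(0\le R\in\mathcal P_k). \tag{3.5}$$

Put $A=2+\|\rho\|$ and $\Lambda=A^{1/(8k)}$. It suffices to bound the integral of $q_x(x)$ over $\mathcal X=\{x\in[-1,1]:q_x(x)\ge1\}$.

*Step 1: the size of $P_x$.* For $x\in\mathcal X$ let $H=\max P_x\ge0$, $R_x=H-P_x$ and $I=\int R_x\,d\bar\nu$. By (3.3), $\int R_x\,d\nu_x\le C(1+H)$. Choose $\alpha$ with $\alpha/(1-\alpha)=1/(16k)$. Hölder's inequality and (3.5) give

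$$I\le C\Big(\int R_x\,d\nu_x\Big)^{1-\alpha}\Big(\int R_xe^{3|t|/\alpha}d\nu_x\Big)^{\alpha}\le C(1+H)^{1-\alpha}(IA)^\alpha .$$

Thus $I\le C(1+H)\Lambda^{1/2}$.

Let $t_*$ maximize $P_x$. Since $\|R_x\|\le CIA$, we have $R_x\le1$ on an interval of length $c(1+IA)^{-1}(1+|t_*|)^{-k}$ about $t_*$. As $\int(1+t^k)q_x\le C$, it follows that $e^H\le C(1+IA)\le C(1+H)A^2$. So $H\le C\log A$, and

$$R_x\le C\Lambda\rho,\qquad\int|P_x|\,d\bar\nu\le C\Lambda\qquad(x\in\mathcal X). \tag{3.6}$$

*Step 2: the width of a peak at $x$.* Let $2\eta(x)$ be the smaller of $1$ and the distance from $x$ to the complex zeros of $\rho$. Since $\rho(x)\ge c$ and $|\rho'(z)|\le CA$ for $|z|\le2$, we have $\eta\ge c/A$ on $[-1,1]$. Hence

$$\int_{-1}^1\frac{dx}{\eta(x)}\le C\log A. \tag{3.7}$$

For $|t-x|\le\eta(x)$, factorization shows that $2^{-k}\le\rho(t)/\rho(x)\le2^k$. By (3.6) and Markov's inequality, $|P_x''|\le C\Lambda\rho(x)/\eta(x)^2$ there. Moving from $x$ in a direction in which the derivative of $P_x$ at $x$ is nonnegative, we find an interval $J_x\subset[x-\eta(x),x+\eta(x)]$ with endpoint $x$ such that

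$$|J_x|=c\,\eta(x)\{\Lambda\rho(x)\}^{-1/2},\qquad q_x\ge q_x(x)/e\ \text{ on }J_x .$$

*Step 3: points with $\rho(x)>\Lambda^3$.* From $\int_{J_x}\rho q_x\le C$ we get

$$q_x(x)\le C\Lambda^{1/2}\rho(x)^{-1/2}/\eta(x)\le C\Lambda^{-1}/\eta(x).$$

By (3.7), these points contribute at most $C\Lambda^{-1}\log A\le C$.

*Step 4: points with $\rho(x)\le\Lambda^3$.* In $[-1,1]$ these points form at most $k+1$ intervals. Consider one, of length $\ell>0$. Markov's inequality and Taylor's formula give $A\le C\Lambda^3\ell^{-k}$, so $\ell\le C(\Lambda^3/A)^{1/k}$.

Let $x,x'\in\mathcal X$ lie in this interval, with $x'$ fixed, and put $r=P_x-P_{x'}$. Applying (3.1) at both points, and then (3.6),

$$\int(q_x-q_{x'})r\le\int r\,d(\nu_x-\nu_{x'})\le C\ell\Lambda .$$

The integrand on the left is nonnegative. If $r(x)>1$, Markov's inequality shows that $|r|\ge1/2$ on a part of $J_x$ of length $c|J_x|$. On that part the integrand $q_x(1-e^{-r})r$ is at least $c\,q_x(x)$. Whether or not $r(x)>1$, therefore,

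$$q_x(x)\le e\,q_{x'}(x)+C\ell\Lambda/|J_x|\le e\,q_{x'}(x)+C\ell\Lambda^3/\eta(x).$$

The interval thus contributes at most $C+C\Lambda^{3+3/k}A^{-1/k}\log A\le C$. $\square$

**Proof of Theorem 1.** Let $N_s$ be the centred normal density with covariance matrix $sI$, and put $u_s=N_s*\mu$. Then $g=u_1$, and we must show that $\|T\mu-g\|_1\le C\|u_{1/4}-u_1\|_1$.

Define

$$M=\kappa*|\Delta u_{1/2}|,\qquad\kappa(z)=(1+|z|)^{-d-1/2}.$$

The function $M$ is positive, and $M(x)\le CM(x')$ when $|x-x'|\le1$. We have $\Delta N_{1/2}=\psi*(N_{1/4}-N_1)$, where $\psi$ has Fourier transform $-|\xi|^2e^{-|\xi|^2/8}/(1-e^{-3|\xi|^2/8})$ and so is a Schwartz function. This way of comparing kernels is classical (Shapiro, 1969). It gives

$$\|M\|_1\le C\|u_{1/4}-u_1\|_1 . \tag{3.8}$$

It remains to prove that $\|T\mu-g\|_1\le C\|M\|_1$.

Let $s\ge1$ and let $\alpha$ be a multi-index with $|\alpha|=j\le k$. Then $|\partial^\alpha N_{s-1/2}|\le Cs^{1/4-j/2}\kappa$ and $|\partial^\alpha N_s|\le Cs^{-j/2}N_{2s}$. Since $\partial_su_s=\frac12N_{s-1/2}*\Delta u_{1/2}$, we obtain

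$$|\partial^\alpha\partial_su_s|\le Cs^{1/4-j/2}M,\qquad u_s\le g+Cs^{5/4}M,\qquad|\partial^\alpha u_s|\le Cs^{-j/2}u_{2s}. \tag{3.9}$$

*Points where $M/g$ is small.* Fix $x$ with $\delta=M(x)/g(x)\le\delta_0$, where $\delta_0<1$ is a small constant. Write $g=u_s-\int_1^s\partial_vu_v\,dv$ with $s=\delta^{-4/5}$. Then (3.9) gives, at $x$,

$$|\partial^\alpha g|/g\le C(\delta^{2j/5}+\delta)\quad(1\le j\le k),\qquad|\Delta g|/g\le C\delta . \tag{3.10}$$

The last bound is the first inequality of (3.9) at $s=1$, $j=0$.

Let $\Pi$ be the law of $t-x$ under $\nu_x/g(x)$. Its cumulant generating function is $\log\{g(x+\xi)/g(x)\}+|\xi|^2/2$. So its mean is $a=\nabla g/g$, and its covariance matrix is $\Sigma=I+\nabla^2g/g-aa^t$.

A cumulant of order $j$, $3\le j\le k$, is a linear combination of products of ratios $\partial^\alpha g/g$ whose orders add up to $j$. By (3.10) it is $O(\delta)$. Hence the moments of $\Pi$ up to order $k$ differ by $O(\delta)$ from those of the $N(a,\Sigma)$ density $\gamma$. Moreover, the terms in $|a|^2$ cancel in

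$$\log\frac{\gamma(0)}{\varphi(0)}=-\tfrac12\log|\Sigma|-\tfrac12a^t\Sigma^{-1}a=-\frac{\Delta g}{2g}+O(\delta^{8/5})=O(\delta).$$

Parametrize $\mathcal P_k$ by $e^{P(x+z)}=g(x)\gamma(z)e^{r(z)}$. The gain in $\mathcal L_x/g(x)$ over $r=0$ is

$$\int r\,d\Pi-\int r\gamma-\int(e^r-1-r)\gamma\le C\delta\|r\|-c\min(\|r\|^2,\|r\|).$$

Here we used that $\gamma\ge c$ on the unit ball, and that $|r|\ge c\|r\|$ on a part of that ball of measure at least $c$. For small $\delta_0$ the right side is negative unless $\|r\|\le C\delta$. So the maximizer exists and has $\|r\|\le C\delta$. We conclude that

$$|T\mu-g|\le CM\quad\text{on }\{M\le\delta_0g\}. \tag{3.11}$$

*The remaining points.* Partition $\mathbb R^d$ into cubes of diameter one. Suppose that a cube $Q$ contains a point $x_0$ with $M(x_0)>\delta_0g(x_0)$. We have $\omega(z)\le C\int_1^\infty s^{-5/2}N_s(z)\,ds$, as is seen by integrating over $1\le s/(1+|z|^2)\le2$. Lemma 2 and (3.9) give

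$$\int_Q(T\mu+g)\le C(\omega*\mu)(x_0)\le C\int_1^\infty s^{-5/2}\{g(x_0)+s^{5/4}M(x_0)\}\,ds\le CM(x_0)\le C\int_QM .$$

On every other cube (3.11) applies. Summing over the cubes completes the proof. $\square$

**Proof of Theorem 2.** Put

$$\mathcal R=\mathrm E\|\tilde f_1-f\|_1,\qquad\mathcal B=\|\varphi*f-f\|_1,\qquad\mathcal V=\mathrm E\|\tilde f_1-\varphi*f\|_1 .$$

Jensen's inequality gives $\mathcal B\le\mathcal R$, and hence $\mathcal V\le2\mathcal R$. By Theorem 1, (2.1) will follow from $\mathrm E\|D\|_1\le C\mathcal R$, where $D=\tilde f_{1/2}-\tilde f_1$.

The function $(e^{-|\xi|^2/8}-e^{-|\xi|^2/2})/(1-e^{-|\xi|^2/2})$ is a Schwartz function, so $\|\mathrm ED\|_1\le C\mathcal B$.

Next, $|K_{1/2}-K_1|\le2^d\varphi$. Let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4) give

$$\mathrm E|D(x)-\mathrm ED(x)|\le2^{d+1}\mathrm E\Big|\frac1n\sum_i\epsilon_i\varphi(X_i-x)\Big|\le2^{d+1}\big\{2\mathrm E|\tilde f_1(x)-\mathrm E\tilde f_1(x)|+n^{-1/2}\mathrm E\tilde f_1(x)\big\}.$$

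Thus $\mathrm E\|D\|_1\le C(\mathcal R+n^{-1/2})$.

It remains to show that $\mathcal R\ge cn^{-1/2}$; for $d=1$ a bound of this kind is due to Devroye (1989). Choose $\xi$ with $|\mathrm Ee^{i\xi^tX_1}|=1/2$. Put $\lambda=e^{-|\xi|^2/2}$ and $Y=n^{-1}\sum_je^{i\xi^tX_j}-\mathrm Ee^{i\xi^tX_1}$. Then $\mathrm E|Y|^2=3/(4n)$ and $\mathrm E|Y|^4\le Cn^{-2}$, so $\mathrm E|Y|\ge cn^{-1/2}$ by Hölder's inequality. Taking Fourier transforms at $\xi$ gives $\mathcal B\ge(1-\lambda)/2$ and $\mathcal V\ge\lambda\mathrm E|Y|$. This proves (2.1).

For (2.2), fix a sample not contained in a hyperplane, and allow constants to depend on it. For $h\ge1$ the normalized weights in (1.3) are at least $ce^{-C|x|}$. So $|m|\le C$, and the eigenvalues of $\Sigma$ lie between $ce^{-C|x|}$ and $C$. Hence $\hat f_h(x)\le Ce^{C|x|-c|x|^2}$.

As $h\to\infty$, $\hat f_h\to\hat f_\infty$ pointwise, and therefore in $L_1$. By Theorem 1 the $L_1$ errors are bounded uniformly in the sample, so their expectations converge. Together with (2.1) this gives (2.2). $\square$

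**Proof of Theorem 3.** For $k=1$ the likelihood equations give

$$\hat f_h=\tilde f_h\exp\{-h^2|\nabla\tilde f_h|^2/(2\tilde f_h^2)\}.$$

Fix $h$ and put $g_h=K_h*f$. As $n\to\infty$, $\hat f_h(x)$ converges almost surely to the same expression in $g_h$, say $f_h(x)$. By Fatou's lemma,

$$\liminf_n\mathrm E\|\hat f_h-f\|_1\ge\|f_h-f\|_1\ge1-\int f_h=\int g_h\Big[1-\exp\Big\{-\frac{h^2|\nabla g_h|^2}{2g_h^2}\Big\}\Big].$$

Divide by $h^2$ and let $h\to0$. Again by Fatou's lemma, the lower limit is at least $\frac12\int_{f>0}|\nabla f|^2/f=\infty$.

On the other hand, $\mathrm E\|\tilde f_h-f\|_1\to\|g_h-f\|_1$ as $n\to\infty$. This limit is at most $Ch^2$, because $\Delta f$ is a finite signed measure. $\square$

**Proof of Theorem 4.** We first show that

$$\int T\mu\ \text{ is unbounded over absolutely continuous probability measures }\mu. \tag{3.12}$$

Let $k=2m$, and take $d=2$ until Step 5. Write $t=(s,y)$.

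Recall that a positive density on a compact interval has a unique $m$-point quadrature rule that is exact for polynomials of degree at most $2m-1$. This is the Gauss rule. Its weights are positive, and its nodes are the zeros of the $m$-th orthogonal polynomial, which are simple and interior (Szegő, 1975, Sections 3.3 and 3.4). Nodes and weights are therefore smooth functions of the moments.

For such a density $\beta$, let $\sigma(\xi)$ be the largest Gauss node of $e^{\xi s}\beta(s)$. If $\beta$ is uniform on $[1,2]$, then $\sigma(\xi)<2$. Also $\sigma(\xi)$ is at least the mean of the tilted law, which tends to $2$ as $\xi\to\infty$. So $\sigma'>0$ somewhere, and after tilting $\beta$ we have $\sigma'(0)>0$. Dilating $\beta$ by a factor $\lambda$ multiplies $\sigma'(0)$ by $\lambda^2$.

We may thus fix $\beta$, positive and continuous on a compact subinterval of $(0,\infty)$, with $\sigma'(0)=1$. Put

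$$a=\sigma(0),\qquad b(s)=s^{-1}e^{(s-a)^2/2}\beta(s).$$

For small $\delta$ let $\varepsilon=\delta^{m-1}$, and let $\mu_\delta$ have the density

$$\varepsilon^{-1}b(s)\,1\{0\le y\le\varepsilon\}+\delta^{-1}1\{0\le s\le\delta,\ 0\le y\le1\}.$$

Its total mass does not depend on $\delta$. For fixed $x=(x_1,x_2)$ and $i\ge1$, as $\delta\to0$,

$$\int s^i\,d\nu_x\to\int s^{i-1}\beta_x(s)\,ds,\qquad\beta_x(s)=s\,\varphi\big((s,0)-x\big)b(s)\propto e^{(x_1-a)s}\beta(s). \tag{3.13}$$

In Steps 1–3 we fix $x$, let constants depend on it, and write $P,q,\nu$ for $P_x,q_x,\nu_x$. By (3.2), the $s$-marginals of $q$ have bounded mass and bounded $k$-th moment. Let $Q$ be their weak limit along some sequence $\delta\to0$. We shall show that $sQ(ds)$ is the Gauss rule of $\beta_x$.

*Step 1: the coefficients of $P$.* Let $t_*$ maximize $P$ on the support of $\nu$. On a disc of radius $c/(1+\|P\|)$ about $t_*$ we have $P\ge P(t_*)-1$. Since $\int q\le C$, it follows that $P(t_*)\le C\log(2+\|P\|)$. With (3.3), this gives $\int|P|\,d\nu\le C\log(2+\|P\|)$.

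Write $P=\sum p_{ij}s^iy^j$. Equivalence of norms, applied to $P(s,\varepsilon y)$ and $P(\delta s,y)$ on fixed rectangles, gives

$$|p_{ij}|\le C\min(\varepsilon^{-j},\delta^{-i})\log(2+\|P\|).$$

In particular $\|P\|\le C\delta^{-k}\log(2+\|P\|)$. With $L=\log(1/\delta)$ we conclude that

$$|p_{ij}|\le CL\min(\varepsilon^{-j},\delta^{-i}). \tag{3.14}$$

Put $u=s^{m-1}y/\varepsilon$. This is bounded on the support of $\nu$, and $u^2\in\mathcal P_k$. So $\int u^2q\le C$ by (3.2).

The monomials with $i\ge(m-1)j$ have $j\le2$. Collecting the others in $R$, we can write

$$P=S(s)+U(s)u-\lambda u^2+R .$$

Here $\deg S\le2m$, $\deg U\le m$ and $\lambda$ is a constant. By (3.14), the coefficients of $U$ are $O(L)$, and each monomial of $R$ is bounded by $CL(\delta/|s|)^{(m-1)j-i}|u|^j$. Put

$$B=\delta^{-1/(4k)},\qquad\Gamma=\{|y|\le\varepsilon B|s|\}.$$

Then, for small $\delta$,

$$|R|\le CL\delta^{1/4}\ \text{ on }\{|s|\ge\delta^{1/2},\ |u|\le B\},\qquad|R|\le CL\delta^{3/4}s^k\le s^k\ \text{ on }\Gamma\cap\{|s|\ge1\}. \tag{3.15}$$

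*Step 2: $Q$ has at most $m$ support points other than $0$.* By (3.2) and (3.13), $\int s^2q\ge c$, while $\int(1+s^4+u^2)q\le C$. So for some constant $C_0$, the set $\{C_0^{-1}\le|s|\le C_0,\ |u|\le C_0\}$ has $q$-mass at least $c$.

Suppose that $\lambda<L^{-3}$. For fixed $s$, the function $\psi(u)=U(s)u-\lambda u^2$ then has $\psi''>-2L^{-3}$. So every $u_0$ is an endpoint of an interval of length $L$ on which $\psi\ge\psi(u_0)-1$. Hence

$$\int_{|u|\le C_0}e^\psi\,du\le\frac CL\int_{|u|\le B}e^\psi\,du .$$

By (3.15), the set above would have $q$-mass $O(1/L)$. Therefore $\lambda\ge L^{-3}$ for small $\delta$.

Define a polynomial of degree at most $2m$ by

$$V=S+U^2/(4\lambda)+\log\big(\varepsilon\sqrt{\pi/\lambda}\big).$$

Since $dy=\varepsilon|s|^{1-m}du$, we have $\int e^{P-R}\,dy=|s|^{1-m}e^{V(s)}$.

Fix $A<\infty$. For $|s|\le A$ we have $|U|/\lambda+\lambda^{-1/2}=O(L^4)=o(B)$. Thus the $s$-marginal of $q1\{|u|\le B\}$ has density

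$$\{1+o(1)\}\,|s|^{1-m}e^{V(s)}\quad\text{uniformly on }\delta^{1/2}\le|s|\le A. \tag{3.16}$$

The part of $q$ with $|u|>B$ has mass $O(B^{-2})$.

Because $m\ge2$, the function $|s|^{1-m}$ is not integrable at zero. Since $\int q\le C$, (3.16) forces $\|V\|\to\infty$. Along a subsequence, $V/\|V\|\to V_0\ne0$. By (3.16) again, $V_0\le0$ everywhere, and $Q$ gives no mass to $\{s\ne0:V_0(s)<0\}$. Finally, a nonzero nonpositive polynomial of degree at most $2m$ has at most $m$ real zeros.

*Step 3: identification of $Q$.* By (3.2), (3.13) and the bound on the $k$-th moments,

$$\int s^i\,dQ=\int s^{i-1}\beta_x\quad(1\le i<k),\qquad\int s^k\,dQ\le\int s^{k-1}\beta_x . \tag{3.17}$$

If $Q$ had fewer than $m$ atoms other than $0$, some nonzero polynomial $\chi$ of degree at most $m-1$ would vanish at all of them. Then (3.17) would give $\int\chi^2\beta_x=\int s\chi^2\,dQ=0$, which is impossible.

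So there are exactly $m$ such atoms, and $V_0$ has degree $2m$ with negative leading coefficient. Hence there is a fixed $A\ge1$ such that $V(s)\le-3s^k$ for $|s|\ge A$, for small $\delta$ in the subsequence. By (3.15), the $s$-marginal of $q1_\Gamma$ has density at most $e^{-2s^k}$ for $|s|\ge A$.

Now let $r=s^k-u^2/B^2$. Then $r\le0$ off $\Gamma$ and $r\le s^k$ on $\Gamma$, so $e^{P+r}$ is integrable. By (3.1),

$$\int r\,d\nu\le\int rq\le\int_\Gamma s^kq .$$

The left side tends to $\int s^{k-1}\beta_x$. By the tail bound just obtained, the upper limit of the right side is at most $\int s^k\,dQ$. So equality holds throughout (3.17), and $sQ(ds)$ is the Gauss rule of $\beta_x$.

*Step 4: a peak that follows $x$.* Step 3 applies to every weak limit $Q$. The bound $\int u^2q_x\le C$ shows that the mass away from $s=0$ concentrates on $y=0$. So for all $x$ in a fixed neighbourhood of $(a,0)$, every weak limit of $q_x$ has an atom of mass at least $c$ at $(\sigma(x_1-a),0)$. Here $c$ does not depend on $x$.

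By the choice of $\beta$, $\sigma(x_1-a)=x_1+O\{(x_1-a)^2\}$. For small $\eta$, the atom therefore lies within $\eta/2$ of $x$ whenever $x$ belongs to

$$D_\eta=\{|x_1-a|\le c\eta^{1/2},\ |x_2|\le\eta/4\}.$$

Let $\mu_\delta^w(dt)=e^{w\cdot t}\mu_\delta(dt)$. The identity $\varphi(t-x+w)e^{w\cdot t}=e^{w\cdot x-|w|^2/2}\varphi(t-x)$ gives

$$T\mu_\delta^w(x-w)=e^{w\cdot x-|w|^2/2}\,q_x(x-w)/\varphi(0).$$

By Fubini's theorem and Fatou's lemma,

$$\liminf_{\delta\to0}\int_{|w|\le\eta}\Big(\int T\mu_\delta^w\Big)dw\ge c\int_{D_\eta}\liminf_{\delta\to0}\Big(\int_{|t-x|\le\eta}q_x(t)\,dt\Big)dx\ge c\eta^{3/2}.$$

Hence $\int T\mu_\delta^w\ge c\eta^{-1/2}$ for some $\delta$ and some $|w|\le\eta$. The masses of these measures are bounded, so (3.12) holds for $d=2$.

*Step 5: higher dimensions.* Take the product of $\mu$ with the standard normal law in the remaining coordinates $t'$. At $(x,x')$ the weighted measure is $\nu_x\otimes c'\gamma$, where $c'>0$ and $\gamma$ is a normal density.

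Write a polynomial on $\mathbb R^d$ as $P(t,t')+\log\{c'\gamma(t')\}$, and put $\bar P(t)=\int P(t,t')\gamma(t')\,dt'$. By Jensen's inequality, the criterion is at most a constant plus $c'\mathcal L_x(\bar P)$. Equality holds when $P$ does not depend on $t'$. So $T(\mu\otimes\varphi)=T\mu\otimes\varphi$, and (3.12) holds for all $d\ge2$.

*Step 6: construction of $f$.* For a ball $A$ put

$$|\mu|_A=\sup_{x\in A,\ |\alpha|\le k}\Big|\int t^\alpha\varphi(t-x)\,\mu(dt)\Big| .$$

By Lemma 1(a) and Fatou's lemma, $\int_AT\mu$ is lower semicontinuous in this seminorm at every absolutely continuous $\mu$. Hence (3.12), truncation and smoothing provide, for each $j$, a smooth compactly supported density $g_j$, a ball $A_j$ and a number $\eta_j>0$ such that

$$\int_{A_j}T\mu>j2^{j+1}\quad\text{whenever }|\mu-g_j|_{A_j}\le\eta_j . \tag{3.18}$$

We build $f$ from blocks with disjoint supports. Block $j$ consists of $N_j$ translated copies of $g_j$, each dilated by $h_{n_j}$ and given probability $v_j=2^{-j}/N_j$. In general we take $N_j=1$. If $nh_n^d\to\infty$, we take instead $N_j=\lceil h_{n_j}^{-d}\sup g_j\rceil$, which makes $f\le1$. In both cases $n_jv_j\to\infty$ as $n_j\to\infty$ with $j$ fixed.

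Consider those of the first $n_j$ observations that fall in a given copy. Undo the translation and dilation, and give each observation weight $1/(n_jv_j)$. The law of the resulting measure $\mu'$ does not depend on where the copies are placed. By the uniform law of large numbers, we can choose $n_j>n_{j-1}$ so that

$$\Pr\{|\mu'-g_j|_{A_j}>\eta_j/2\}\le2^{-j}.$$

With probability at least $1-2^{1-j}$, at least half the copies in block $j$ then satisfy $|\mu'-g_j|_{A_j}\le\eta_j/2$.

Now place all the copies at mutual distances of at least one, so that $f$ is infinitely differentiable. Take the distances so large that two further conditions hold. First, the corresponding images of the balls $A_j$ are disjoint. Second, for each copy in block $j$, the observations outside it, whose total weight is at most $1/v_j$, contribute at most $\eta_j/2$ to the seminorm.

By (3.18), with probability at least $1-2^{1-j}$,

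$$\int\hat f_{h_{n_j}}\ge\frac{N_j}2\,v_j\,j2^{j+1}=j .$$

By the Borel–Cantelli lemma, almost surely this holds for all large $j$.

Finally suppose that $h_n\to0$ and $nh_n^d\to\infty$. By (3.8) and (3.11), whose proofs are valid for every $d$ and every even $k\ge2$, we have $\hat f_h\le C\tilde f_h$ outside a set of $\tilde f_h$-mass at most $C\|\tilde f_{h/2}-\tilde f_h\|_1$. By Devroye's theorem, quoted in Remark 1, the $f$-probability of $\{\hat f_h\le C\tilde f_h\}$ therefore tends to one almost surely. At $n=n_j$ the rescaled estimator gives this set mass at most $C/j$. This proves the last assertion. $\square$
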